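\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}[lem]{Claim}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\first}{\mathrm{first}}

\begin{document}

\title{Deterministic online Lempel--Ziv compression\\
of binary strings with optimal random access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dutta, Levi, Ron and Rubinfeld gave a randomized online variant of LZ78 that
lengthens the output by a factor of at most $1+\eps$ and recovers any input
symbol in expected time $O(\log n+1/\eps^2)$. For binary strings of known length
$n$, we give two deterministic online schemes that improve on it. Measured
against LZ78 with $(\log n+1)$-bit codewords, as in their theorem, the first
scheme has no overhead and has worst-case access time $O(\log\log n)$, which is
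optimal. Measured against LZ78 with tightly packed codewords, the second scheme
is $(1+\eps)$-competitive and has worst-case access time $O(\log\log n+1/\eps)$,
provided that $(\log n)^{\delta-1}\le\eps\le1$ for a fixed $\delta>0$. We show
that this is optimal too. Every $(1+\eps)$-competitive scheme in this second
sense that only appends to its output, and makes each LZ78 phrase accessible as
soon as it has been read, needs $\Omega(\min\{1/\eps,\log n\})$ probes per
access, even with zero-error randomization.
\end{abstract}

\section{Introduction}
Logs and similar data are often compressed while they are being produced, and
read in small pieces long before they are complete. A compression scheme for
such data should provide \emph{random access}: it should return the $\ell$-th
symbol of the input after inspecting only a small part of the compressed string.

Dutta, Levi, Ron and Rubinfeld~\cite{DLRR} studied this problem for the LZ78
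scheme~\cite{LZ78}, which cuts an input of length $n$ into $m$ \emph{phrases}
and writes a codeword for each. They showed that one access to the unmodified
output can require reading $\Omega(m)$ codewords, and they set two requirements
for a replacement. It should be \emph{$\alpha$-competitive}, meaning that on
every input it writes at most $\alpha$ times as many bits as LZ78. It should
also be \emph{online}: it appends to its output phrase by phrase, and the part
written so far already supports random access. Their main theorem is a
randomized online scheme that is $(1+\eps)$-competitive with high probability.
Its access time is $O(\log n+1/\eps^2)$ in expectation and $O(\log n/\eps^2)$
with high probability. Their deterministic scheme is $3$-competitive and has
access time $O(\log n)$.

If both requirements are dropped, then $O(m)$ words suffice for access in time
$O(\log\log n)$, and De and Kempa~\cite{DK} proved that this time is optimal. In
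this work we study what the two requirements cost. The answer depends on how the
output of LZ78 is counted. The theorems of~\cite{DLRR} charge $\log n+1$ bits
per codeword, and we call this version \emph{word LZ78}. The original coding
of~\cite{LZ78} spends $\lceil\log j\rceil+1$ bits on the $j$-th codeword, about
$m\log m$ in total. We call this stricter benchmark \emph{packed LZ78}.

\subsection{Our Results}
Throughout, as in the main theorem of~\cite{DLRR}, the input is binary and its
length $n$ is known. Both of our schemes are deterministic and online, and
compress in total time $O(n)$. Their access times hold in the worst case, at
every stage of the compression.

The first scheme has access time $O(\log\log n)$ and writes at most
\[
m\log m+\gamma\, m\log(n/m)
\]
bits, for any fixed $\gamma>0$ and all large $n$ (Theorem~\ref{thm:word}). In
particular it is $1$-competitive with word LZ78: everything needed for random
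access fits in the slack of the fixed-width codewords. Compared with the main
theorem of~\cite{DLRR}, this removes the overhead and the randomness, and
reduces the access time to the offline optimum.

The second scheme is $(1+\eps)$-competitive with packed LZ78 and has access time
$O(\log\log n+1/\eps)$, for any fixed $\delta>0$ and
$(\log n)^{\delta-1}\le\eps\le1$ (Theorem~\ref{thm:packed}). With either scheme,
a substring of length $s$ is recovered in additional time $O(s)$.

We then prove that every online scheme that is $(1+\eps)$-competitive with
packed LZ78 makes $\Omega(\min\{1/\eps,\log n\})$ probes per access
(Theorem~\ref{thm:lb}). The bound is unconditional and covers zero-error
randomized schemes. It uses the fact that an online scheme, like LZ78 and the
schemes of~\cite{DLRR}, never holds back a completed phrase. Hence, in the range
of Theorem~\ref{thm:packed}, the optimal access time of a deterministic online
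scheme is
\[
\Theta(\log\log n+1/\eps).
\]
We do not determine the optimum against packed LZ78 for smaller $\eps$, and we
make no claim for large alphabets.

\subsection{Techniques}
An access must find the phrase that contains the requested position, and then
find a symbol inside that phrase. The second task is a level-ancestor query in
the trie of phrases. Static solutions mark the nodes whose depth is divisible by
$b$ and whose height is at least $b$ (see, e.g.,~\cite{MRRR}). Dutta et al.\
observe that heights are not known online. They mark nodes at random, and ask
for a deterministic alternative. We instead store the extra information with the
first descendant that certifies the height, which we call a \emph{leader}. A
leader need not be an ancestor of the phrases that use it. We therefore describe
a phrase as a prefix of an earlier phrase followed by explicit symbols, as in
front coding (see~\cite{BCMN}). Leaders at geometrically growing scales give
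short chains of references with few explicit symbols. At the largest scales we
use an append-only form of the jump pointers and ladders of Bender and
Farach-Colton~\cite{BF}.

For the first task we sample positions, as in~\cite{DLRR}. We search them with
static predecessor structures on dyadic blocks, written with a delay, in the
manner of~\cite{BS,OvL}.

The lower bound uses phrases whose lengths have pairwise distinct differences. A
fast query ignores the bits written for some recent phrase. If the output has
little redundancy, then these bits can often be replaced so that the result
encodes another input, and the last phrase must start at the same position in
both inputs. Distinct differences make this coincidence too rare.

\subsection{Related Work}
The closest work is~\cite{DLRR}, and we know of no later improvement in its
online competitive setting. The offline $O(\log\log n)$ bound is noted there and
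spelled out in~\cite{DK}. Level ancestors under leaf insertions can be
maintained in constant time~\cite{AH}, using linearly many words of rewritable
memory.

Sadakane and Grossi~\cite{SG} and Ferragina and Venturini~\cite{FV} obtain
constant access time offline. Their additive overhead of order
$n\log\log n/\log n$ bits can far exceed the length of the LZ78 output. Bille et
al.~\cite{BLRSSW} give logarithmic access time for general grammars, and Duyster
and Kociumaka~\cite{DuK} give trade-offs that are optimal in almost all regimes.
Boneh and Gawrychowski~\cite{BG} treat LZ-End. These three works measure space
up to constant factors.

Local decoding has also been studied for stochastic sources, for example
in~\cite{VT}. Viola, Weinstein and Yu~\cite{VWY} store walks on a graph of fixed
size with very small redundancy and support appends. Our lower bound concerns,
in effect, a walk on a graph of size polynomial in $n$, stored with no buffer.
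P\u{a}tra\c{s}cu and Viola~\cite{PV} prove a lower bound for static partial
sums, in which the forced redundancy decays exponentially with the number of
probes. In our online setting it is inversely proportional to that number, up to
a logarithmic number of probes.

\section{Preliminaries}
Logarithms are to base $2$. The input is $x\in\{0,1\}^n$, where $n$ is
sufficiently large, and $w=\lceil\log n\rceil$.

\paragraph{The LZ78 compression scheme.}
Each phrase is the shortest nonempty prefix of the unread input that is not an
earlier phrase. If the input ends first, the last phrase repeats an earlier one.
Every nonempty proper prefix of a phrase is an earlier phrase. We write $p(v)$
for the position in $x$ at which phrase $v$ starts. The number $m$ of phrases
satisfies the standard bounds
\begin{equation}\label{eq:m}
\sqrt n\le m=O(n/\log n).
\end{equation}
Word LZ78 has length $m(\log n+1)$. Packed LZ78 has length
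$\sum_{j\le m}(\lceil\log j\rceil+1)$, which lies between $m\log m$ and
$m\log m+2m$.

\paragraph{Online schemes with random access support.}
We use the following formal version of the online property of~\cite{DLRR}.

\begin{defn}\label{def:online}
An \emph{online scheme} consists of a compression algorithm and an access
algorithm, both of which know $n$ and the parameters of the scheme.
\begin{enumerate}
\item After reading $j$ phrases, the compression algorithm has written a bit
string $S_j$ that depends only on these phrases (and on its coins, if any). The
string $S_{j-1}$ is a prefix of $S_j$.
\item Given $|S_j|$, read access to $S_j$, and a position $\ell$ within the
first $j$ phrases, the access algorithm always returns $x[\ell]$.
\end{enumerate}
The scheme is \emph{$\alpha$-competitive} with a version of LZ78 if, for every
$x$, $|S_m|$ is at most $\alpha$ times the length of that version.
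\end{defn}

\paragraph{Word RAM model.}
Words have $\Theta(w)$ bits, and the operations include multiplication and
division. We allow $O(1)$ precomputed constants that depend only on $n$ and the
parameters, and use no lookup tables. An integer $0\le a\le n^{O(1)}$ has a
self-delimiting (Elias) code of $O(1+\log(a+1))$ bits, which is decoded in
constant time by finding a most significant bit~\cite{FW}.

We use one data structure as a black box. A set of $N$ keys from
$\{1,\dots,n\}$, each with an $O(w)$-bit value, can be stored in $O(N)$ words so
that the largest key not exceeding a query, and its value, are found in
worst-case time $O(\log w)$. The structure is built deterministically in time
$O(Nw)$. This is Willard's y-fast trie~\cite{W} with the dictionaries
of~\cite{HMP}, or a sorted array if $N\le w$.

\section{A 1-Competitive Scheme}\label{sec:word}
We first describe what is stored about each phrase, and then how this
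information is arranged in the output.

\subsection{Leaders in the LZ78 Trie}\label{sec:leaders}
Until the end of this subsection we disregard a repeated last phrase, and
identify phrases with strings. For a phrase $v$ and $1\le c\le|v|$, let
$\first_c(v)$ be the earliest phrase of length $|v|$ that agrees with $v$ on its
first $|v|-c+1$ symbols. This phrase is known as soon as $v$ has been read.
Clearly $\first_1(v)=v$ and $\first_c(\first_c(v))=\first_c(v)$. Also,
$\first_c(v)=v$ implies $\first_{c'}(v)=v$ for all $c'\le c$.

For a power of two $b$, call $v$ a \emph{$b$-leader} if $b$ divides $|v|$ and
$\first_b(v)=v$. Every phrase is a $1$-leader, and a $2b$-leader is a
$b$-leader.

\begin{clm}\label{clm:charge}
Let $V$ be a set of phrases whose lengths are divisible by $b$. Suppose that
each $v\in V$ satisfies $\first_{c_v}(v)=v$ for some $1\le c_v\le b$. Then
$\sum_{v\in V}c_v\le m$. In particular, there are at most $m/b$ $b$-leaders.
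\end{clm}
\begin{proof}
Charge $v$ to its $c_v$ longest prefixes, including $v$ itself. All of these are
phrases. Suppose that two members of $V$ charge the same prefix $\pi$. Both have
length $b\lceil|\pi|/b\rceil$. The later one, say $v$, agrees with the earlier
one on its first $|\pi|\ge|v|-c_v+1$ symbols. This contradicts
$\first_{c_v}(v)=v$. So each phrase is charged at most once.
\end{proof}

Let $J_b(v)$ be the empty string if $|v|<b$, and otherwise let
\[
J_b(v)=\first_b\bigl(v[1..b\lfloor|v|/b\rfloor]\bigr).
\]
In the second case $J_b(v)$ is a $b$-leader that is no later than $v$. In both
cases $|v|-b<|J_b(v)|\le|v|$, and $J_b(v)$ agrees with $v$ at all positions up
to $|v|-2b$.

Fix a power of two $\beta\ge2$, and put $K=\lceil2\log w/\log\beta\rceil$ and
$B=\beta^K\ge w^2$. The \emph{rank} of $v$ is the largest $k\le K$ such that $v$
is a $\beta^k$-leader. Phrases of rank $K$ are \emph{special}, and the others
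are \emph{ordinary}.

\paragraph{Special phrases.}
For a special phrase $v$, let $b(v)$ be the largest power of two $b$ such that
$v$ is a $b$-leader. The codeword of $v$ stores $|v|$ and the following three
arrays, in which each address of a codeword takes $2w$ bits.
\begin{itemize}
\item The \emph{tail} consists of the last $\min\{|v|,2B\}$ symbols of $v$.
\item The \emph{jump table} has the address of $J_b(v)$ for each power of two
$b$ with $B\le b\le|v|$.
\item The \emph{ladder} has the address of $J_B(v[1..e])$ for each multiple $e$
of $B$ with $\max\{B,|v|-4b(v)\}\le e\le|v|$.
\end{itemize}
All phrases named here are special and are no later than $v$.

\begin{clm}\label{clm:special}
These data take $O(m)$ bits in total. They allow any symbol of a special phrase
to be read in constant time.
\end{clm}
\begin{proof}
There are at most $m/B$ special phrases, and each uses $O(B+w^2)=O(B)$ bits
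outside its ladder. The ladder of $v$ has at most $5b(v)/B$ entries. Applying
Claim~\ref{clm:charge} to each power of two gives $\sum_v b(v)=O(mw)$. So the
ladders take $O(mw^2/B)=O(m)$ bits.

Suppose that we want $v[z]$. If $|v|-z<2B$, it is in the tail. Otherwise take
the power of two $b\ge B$ with $2b\le|v|-z<4b$, and jump to $u=J_b(v)$. Then
$u[z]=v[z]$, $z<|u|-b$, and $b(u)\ge b$. Let $e=B(\lceil z/B\rceil+1)$. Since
$B$ divides $|u|-b$, we have $e\le|u|$. Also $e>z>|v|-4b\ge|u|-4b(u)$. Hence the
ladder of $u$ has an entry for $e$. It names a special phrase of length $e$ that
agrees with $u$ up to position $e-B$. As $e-2B<z\le e-B$, the tail of this
phrase contains $v[z]$.
\end{proof}

\paragraph{Ordinary phrases.}
A \emph{link} for $v$ is a pair $(u,y)$. Here $u$ is an earlier phrase or the
empty string, and $y$ is a suffix of $v$, called the \emph{literal}. We require
that $|v|-|y|\le|u|\le|v|$ and that $u$ and $v$ agree on their first $|v|-|y|$
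symbols. The codeword of an ordinary phrase stores a pointer to $u$, the
difference $|v|-|u|\le|y|$, and $y$.

The \emph{chain} of $v$ follows links until it reaches a special phrase or the
empty string. Adding up the differences along the chain gives $|v|$. A second
pass gives any symbol $v[z]$: it lies in $y$ if $z>|v|-|y|$, and otherwise
equals $u[z]$. If the pass reaches a special phrase, Claim~\ref{clm:special}
applies.

Let $v$ have rank $k<K$, and put $b=\beta^k$. We choose its link as follows.
\begin{enumerate}
\item[(a)] If $\beta b$ does not divide $|v|$, take $u=J_b(v[1..|v|-b])$ and
$|y|=\min\{|v|,2b\}$.
\item[(b)] If $\beta b$ divides $|v|$, let $c(v)$ be the least positive integer
$c$ with $\first_{cb}(v)\ne v$. Take $u=\first_{c(v)b}(v)$ and $|y|=c(v)b$.
\end{enumerate}
In case (a), $u$ has length $|v|-b$ and agrees with $v$ up to position $|v|-2b$,
because $b$ divides $|v|$. In case (b) we have $2\le c(v)\le\beta$, because $v$
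is a $b$-leader and not a $\beta b$-leader. So both cases define links. A
repeated last phrase is treated as ordinary, and is linked to its earlier copy
with an empty literal.

\begin{clm}\label{clm:lean}
Every chain has at most $2\beta K$ links, and the literals have total length at
most $4Km$.
\end{clm}
\begin{proof}
In both cases $u$ is empty or a $b$-leader, so ranks do not decrease along a
chain. Consider the part of a chain that has rank $k$. A link of type (a)
decreases $|v|/b$ by one. So after at most $\beta-1$ such links the length is
divisible by $\beta b$. A link of type (b) preserves the length and leads to a
phrase $u$ with $\first_{c(v)b}(u)=u$. If $u$ still has rank $k$, then it is
also of type (b), and $c(u)>c(v)$. So there are at most $\beta-1$ links of type
(b). Allowing for a repeated last phrase, a chain has at most
$2(\beta-1)K+1\le2\beta K$ links.

There are at most $m/b$ phrases of rank $k$, so their literals of type (a) have
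total length at most $2m$. For type (b), apply Claim~\ref{clm:charge} with
$\beta b$ in place of $b$ and with $c_v=(c(v)-1)b$. Since $c(v)b\le2c_v$, these
literals also have total length at most $2m$. Summing over the $K$ ranks
completes the proof.
\end{proof}

The cost $4m$ per rank does not depend on $\beta$. By taking $\beta$ to be a
large constant, we can therefore make the literals an arbitrarily small constant
fraction of $m\log\log n$.

\subsection{Compression and Random Access Algorithms}\label{sec:layout}
The layout below is used again in Section~\ref{sec:packed}, so we describe it
for an arbitrary online choice of links. Let $D\ge1$ bound the number of links
in a chain, and let $Y\le2mw$ be the total length of the literals. Put
$\rho=\lfloor w/4\rfloor\le\log m$. There are two further parameters, an integer
$1\le\tau\le w$ and a \emph{granularity} $g\in\{1,\rho\}$.

\paragraph{Codewords.}
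The \emph{stream} is the concatenation of the codewords, and the \emph{address}
of a codeword is its bit offset in the stream. We divide the stream into
\emph{frames} of $\tau\rho$ bits and \emph{pages} of $w^2$ frames, numbered from
$0$. Codewords may cross these boundaries. The \emph{owner} of page $f$ is the
phrase whose codeword contains the first bit of the page. Let $q_f$ be the
position in $x$ at which the owner starts, so that $1=q_0\le q_1\le\cdots$.

The codeword of a phrase $v$, at address $a$, has the following fields.
\begin{enumerate}
\item A pointer of $\max\{\rho,\lceil\log(a/g+1)\rceil\}$ bits. If $v$ is linked
to a phrase at address $a'$, the pointer holds $\lfloor a'/g\rfloor$.
\item Three flags, which say whether $v$ is special, whether it is linked to the
empty string, and whether the next field is present.
\item The \emph{sample} $p(v)-q_f$, where $f$ is the page containing $a$. It is
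present only if this is the first codeword to start in its frame.
\item The difference $|v|-|u|$, if $v$ is ordinary.
\item The length of the body, followed by the body. The body is the literal, or
the data of a special phrase.
\end{enumerate}
The sample, the difference and the length of the body are Elias coded. Apart
from its body, a codeword has $O(w)$ bits. The stream therefore has $O(mw)=O(n)$
bits, and $2w$ bits do suffice for an address. Given its address, a codeword can
be parsed or skipped in constant time. At most $\tau$ codewords start in a
frame.

\paragraph{Headers.}
The output is the stream with a fixed-length header inserted before each frame,
and another before each page. A header is written just before the stream bit
that follows it. At that moment the whole codeword containing this bit is known.
Since headers have fixed lengths, offsets in the stream and in the output are
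converted to each other in constant time. In particular, the access algorithm
knows the current length of the stream.

A frame header has $O(\log w)$ bits. It gives the distance to the first codeword
boundary at or after the start of the frame, or says that the rest of the page
has no such boundary. If this boundary is the current end of the stream, the
access algorithm treats it as absent.

A page header has $O(w^2)$ bits. It holds $q_f$, the address of the owner, and
\emph{slots} $0,\dots,w-1$ of $O(1)$ words each. For $0\le h<w$, let
\emph{block} $(h,i)$ consist of the pages $i2^h,\dots,(i+1)2^h-1$. Once all
these pages have begun, we build a predecessor structure on their keys $q_f$.
The value of a key is the last page of the block that has this key. The
structure has $O(2^h)$ words. We write it, in equal pieces, into slot $h$ of the
pages of the \emph{next} block $(h,i+1)$. The location of each of its words can
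be computed in constant time. When $P$ pages have begun, the structure is
complete if $(i+2)2^h\le P$.

\paragraph{The random access algorithm.}
If $g=1$, a pointer is followed in constant time. If $g=\rho$, a pointer $i$
names the unique codeword that starts in $[i\rho,(i+1)\rho)$. This interval lies
in one frame, and we find the codeword from the frame header in time $O(\tau)$.
Put $\kappa=1$ in the first case and $\kappa=\tau$ in the second. Given the
address of a phrase, we can thus find its length, or any of its symbols, in time
$O(D\kappa)$.

Given a position $\ell$, we find the \emph{target} phrase containing it in three
steps.
\begin{enumerate}
\item \emph{Find the last page $f$ with $q_f\le\ell$.} Suppose that $P$ pages
have begun. If $q_{P-1}\le\ell$, we are done. Otherwise let
$f_h=\max\{0,(\lfloor P/2^h\rfloor-1)2^h\}$. This sequence is nonincreasing,
with $f_0=P-1$ and $f_w=0$. By binary search find $h$ with
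$q_{f_{h+1}}\le\ell<q_{f_h}$. Both $f_h$ and $f_{h+1}$ are multiples of $2^h$,
their difference is at most $2^{h+1}$, and $f_h+2^h\le P$. So $[f_{h+1},f_h)$
consists of at most two blocks $(h,i)$, whose structures are complete. Querying
them gives $f$.

The target is no earlier than the owner of $f$. Its codeword cannot start in a
later page, since this would imply $q_{f+1}\le\ell$. So the target is the owner,
or its codeword starts in page $f$.

\item \emph{Find the frame.} For a frame $\phi$ of page $f$, let $v_\phi$ be the
phrase whose codeword starts at the boundary named in the header of $\phi$. This
codeword is the first to start in its own frame, so its sample gives
$p(v_\phi)$. Put $p(v_\phi)=\infty$ if there is no such codeword. These values
are nondecreasing in $\phi$. By binary search find the last $\phi$ with
$p(v_\phi)\le\ell$. If there is none, then the target is the owner, whose
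address and position are in the page header.

\item \emph{Scan.} Otherwise the target is no earlier than $v_\phi$, and by the
choice of $\phi$ its codeword does not start in a later frame. Scan the at most
$\tau$ codewords that start in $\phi$, adding up the lengths of their phrases
until $\ell$ is covered.
\end{enumerate}
Finally, we read symbol $\ell-p(v)+1$ of the target $v$.

\begin{lem}\label{lem:layout}
The scheme is online and has access time $O(\log w+\tau D\kappa)$. Its output
has at most
\[
m\log m+m\log(\rho/g)+O\Bigl(m+Y+\frac m\tau\log\frac nm\Bigr)
\]
bits. The hidden constants are absolute.
\end{lem}
\begin{proof}
Every bit is written once and depends only on phrases already read. The access
algorithm reads only bits already written. Its first two steps take time
$O(\log w)$, and the rest takes time $O(\tau D\kappa)$.

Addresses are $O(m\rho)$, so each pointer has at most
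$\log m+\log(\rho/g)+O(1)$ bits. Fields 2, 4 and 5 take $O(m+Y)$ bits in total,
by Claim~\ref{clm:special} and the bound $|v|-|u|\le|y|$. There are $O(m/\tau)$
frames, whose headers take $O((m/\tau)\log w)$ bits. There are $O(m/w^2+1)$
pages, whose headers take $O(m)$ bits.

A sample in page $f$ is at most $q_{f+1}-q_f$, where $q_{f+1}=n+1$ for the last
page. Each page has at most $w^2$ samples, so all samples sum to at most $nw^2$.
Pad the list of samples with zeros so that it has $\Theta(m/\tau)$ entries. By
concavity of the logarithm, their codes take $O((m/\tau)\log(nw^2\tau/m))$ bits.
The lemma follows because $\tau\le w$, and $\log w=O(\log(n/m))$
by~\eqref{eq:m}.
\end{proof}

\begin{thm}\label{thm:word}
Fix $\gamma>0$. For all sufficiently large $n$ there is a deterministic online
scheme for $\{0,1\}^n$ that writes at most $m\log m+\gamma m\log(n/m)$ bits on
every input with $m$ phrases. It compresses in time $O(n)$ and has worst-case
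access time $O(\log\log n)$. For $\gamma\le1$ it is $1$-competitive with word
LZ78.
\end{thm}
\begin{proof}
Use the links of Claim~\ref{clm:lean}, with $g=\rho$ and with constants $\beta$
and $\tau$. Then $D=O(\log w)$, so the access time is $O(\log w)$. Also
$Y\le4m+8m\log w/\log\beta$. By Lemma~\ref{lem:layout} and~\eqref{eq:m}, the
output exceeds $m\log m$ by at most
\[
O\Bigl(\frac1{\log(n/m)}+\frac1{\log\beta}+\frac1\tau\Bigr)\cdot m\log\frac nm
\]
bits, with an absolute hidden constant. The first factor is at most $\gamma$
when $\beta$, $\tau$ and $n$ are large enough. For $\gamma\le1$ the total is at
most $m\log n$. The compression time is verified in Appendix~\ref{app:time}.
\end{proof}

\paragraph{Recovering a substring.}
Locate the phrase containing the first requested position, and proceed through
consecutive codewords. For each phrase, two passes over its chain give its
length and all its requested symbols, at constant additional cost per symbol.
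The chain of $v$ meets only ranks up to $\log_\beta|v|$, so it has
$O(1+\log|v|)$ links. A phrase contained in the substring therefore costs
$O(|v|)$, and the chains of the two end phrases cost $O(\log\log n)$. A
substring of length $s$ is recovered in time $O(\log\log n+s)$.

\section{A Scheme Competitive with Packed LZ78}\label{sec:packed}
When $n/m$ is polynomially large, the samples of Section~\ref{sec:word} cost a
constant fraction of $m\log m$. To reduce this fraction to $\eps$ we take
$\tau=\Theta(1/\eps)$. The scan then computes up to $\tau$ phrase lengths, so we
want chains of constant length. We obtain them by allowing longer literals and
raising the rank with every link.

For a phrase $v$ of rank $k<K$, replace rules (a) and (b) by
\[
u=J_{\beta^{k+1}}(v),\qquad |y|=\min\{|v|,2\beta^{k+1}\}.
\]

\begin{clm}\label{clm:fast}
This rule defines links. Every chain has at most $K+1$ links, and the literals
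have total length at most $2\beta Km$.
\end{clm}
\begin{proof}
The string $u$ is empty or has rank at least $k+1$. In the second case it
differs from $v$, and so it is earlier than $v$. The other conditions on a link
are the properties of $J_b$ stated in Section~\ref{sec:leaders}. A chain has at
most one link per rank, and one for a repeated last phrase. By
Claim~\ref{clm:charge}, the literals of rank $k$ have total length at most
$(m/\beta^k)\cdot2\beta^{k+1}=2\beta m$.
\end{proof}

\begin{thm}\label{thm:packed}
Fix $0<\delta<1$. For all sufficiently large $n$ and all
$(\log n)^{\delta-1}\le\eps\le1$, there is a deterministic online scheme for
$\{0,1\}^n$ that is $(1+\eps)$-competitive with packed LZ78. It compresses in
time $O(n)$ and has worst-case access time $O(\log\log n+1/\eps)$.
\end{thm}
\begin{proof}
Let $\beta$ be the largest power of two not exceeding $w^{\delta/2}$, so that
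$K=O(1/\delta)$. Use the links of Claim~\ref{clm:fast}, with $g=1$ and
$\tau=\lceil C/\eps\rceil$ for an absolute constant $C$. For large $n$ we have
$\tau\le w$ and $Y\le2mw$. Lemma~\ref{lem:layout} gives the access time, and
bounds the output length by
\[
m\log m+O(mw^{\delta/2}/\delta)+O\bigl((m/\tau)\log(n/m)\bigr).
\]
The second term is $o(\eps m\log m)$, since $\eps\log m\ge(\log n)^\delta/2$.
The third is at most $\frac12\eps m\log m$ for large $C$, since $n/m\le m$. So
the total is at most $(1+\eps)m\log m$. For the compression time see
Appendix~\ref{app:time}.
\end{proof}

A substring of length $s$ is recovered as before, in additional time $O(s)$. The
same proof with $\beta=2$ covers every $\eps$ down to a sufficiently large
constant times $\log\log n/\log n$, with the weaker access time
$O(\eps^{-1}\log\log n)$.

\section{A Lower Bound for Online Random Access}\label{sec:lb}
We now show that the term $1/\eps$ in Theorem~\ref{thm:packed} is necessary. A
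\emph{probe} reads $O(\log n)$ consecutive bits of the output, and computation
is free. Nothing is assumed about the format of the output beyond
Definition~\ref{def:online}. The two algorithms may share random coins.

The hard inputs have a trie that consists of a long path, with complete binary
trees attached at depths whose differences are all distinct. The nodes of these
trees are inserted in a random order. This order has so much entropy that a
competitive scheme can waste only $O(1+\eps\log n)$ bits per phrase on average.

\begin{thm}\label{thm:lb}
Let $\eps>0$, let $t\ge1$, and let $n$ be sufficiently large. Consider a
possibly randomized online scheme for $\{0,1\}^n$ whose expected output length,
on every input, is at most $1+\eps$ times that of packed LZ78. Suppose that
every access, at every stage, makes at most $t$ probes in expectation. Then
$t=\Omega(\min\{1/\eps,\log n\})$.
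\end{thm}
\begin{proof}
We may assume that $\eps\le1$ and $t\le\log n$.

\medskip\noindent\textbf{The inputs.}
Choose a prime $N=\Theta(n^{0.1})$ and an integer $H$ with
$M=2^H-1=\Theta(n^{0.6})$. Put $m_0=NM$. For $0\le a<N$ let
$s_a=2Na+(a^2\bmod N)<2N^2$. These numbers are distinct, and a nonzero
difference $s_a-s_{a'}$ determines the ordered pair $(a,a')$, as shown by
Erd\H{o}s and Tur\'an~\cite{ET}.

Let $L=\Theta(n^{0.3})$ be specified below. Fix a string $Z$ of length $L+2N^2$
such that, for every integer $\Delta$ with $0<|\Delta|\le L/2$,
\begin{equation}\label{eq:Z}
\bigl|\{z:\ z,\,z+\Delta\in[1,L],\ Z[z]\ne Z[z+\Delta]\}\bigr|>L/8.
\end{equation}
A random string has this property with positive probability. Indeed, for each
$\Delta$ the bits $Z[z]\oplus Z[z+\Delta]$ are independent and unbiased, and
there are at least $L/2$ of them. So~\eqref{eq:Z} fails for a given $\Delta$
with probability $e^{-\Omega(L)}$.

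\emph{Tree $a$} consists of the $M$ strings
\[
Z[1..L+s_a]\ \overline{Z[L+s_a+1]}\ y,\qquad |y|<H,
\]
where the bar denotes complement. The input begins with all nonempty prefixes of
$Z$, in order of length. Then, for $h=0,\dots,H-1$, there are $2^h$
\emph{rounds} of $N$ \emph{steps} each. A step chooses uniformly a tree not yet
visited in this round, and appends a uniformly chosen unused string of this tree
with $|y|=h$. Each appended string is new and all its nonempty proper prefixes
have already appeared, so it is an LZ78 phrase.

The total length does not depend on the choices. It equals
$Lm_0+O(L^2+m_0N^2)$, and it grows by $m_0+L+2N^2+1$ when $L$ grows by one. Take
the largest $L$ for which it is at most $n$. Then $L=\Theta(n^{0.3})$, and
appending $O(m_0)$ zeros brings the length to exactly $n$. The zeros form
$O(\sqrt{m_0})$ phrases. Hence $m=m_0+O(n^{0.35})$, and packed LZ78 has length
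$m_0\log m_0+O(m_0)$.

The number $Q$ of options at a step does not depend on earlier choices, and the
options are divided equally among the available trees. Using
$\log(j!)\ge j\log j-2j$ and $\sum_{h<H}h2^h\ge(H-2)M$, we get
\begin{equation}\label{eq:entropy}
\sum_{\text{steps}}\log Q=M\log(N!)+N\sum_{h<H}\log\bigl((2^h)!\bigr)
\ge m_0\log m_0-O(m_0).
\end{equation}

\medskip\noindent\textbf{A window with little redundancy.}
Call the bits that the scheme appends during a step its \emph{chunk}. Neither of
two distinct options at a step is a prefix of the other, so some access
distinguishes them. Therefore:
\begin{itemize}
\item[$(*)$] Given the coins and the earlier phrases, the chunk of a step
determines its phrase.
\end{itemize}
Define the \emph{excess} $\xi$ of a step as the length of its chunk minus
$\lfloor\log Q\rfloor$. By $(*)$, $\Pr[\xi\le-i]\le2^{1-i}$ for every integer
$i\ge1$, and so $\mathbb E|\xi|\le\mathbb E\xi+4$. By~\eqref{eq:entropy} and the
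bound on the output length,
\[
\sum_{\text{steps}}\mathbb E|\xi|\le rm_0,
\qquad\text{where } 1\le r=O(1+\eps\log n).
\]

Let $k=\lceil Ct\rceil$ for a large constant $C$. In the first half of each
round take $\lfloor N/(2k)\rfloor$ disjoint \emph{windows} of $k$ consecutive
steps. There are at least $m_0/(4k)$ windows, so one of them has
$\mathbb E\sum|\xi|\le4kr$. Number its steps $1,\dots,k$. Write $Q_i$, $v_i$,
$\sigma_i$ and $\xi_i$ for the number of options, the phrase, the chunk and the
excess of step $i$. At least $N/2$ trees are available at each of these steps.
So $Q_i\ge N/2$, and any one tree accounts for at most $2Q_i/N$ options.

For $1\le z\le L$, \emph{test $z$} is the access to position $p(v_k)+z-1$, made
immediately after step $k$. Its answer is $Z[z]$. By Markov's inequality we can
fix all coins, and all phrases before the window, so that
$\mathbb E\sum_i|\xi_i|\le12kr$ and a uniformly random test makes at most $3t$
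probes in expectation. The sequence $\mathbf v=(v_1,\dots,v_k)$ is now uniform
on a set $\mathcal V$ of size $\prod_iQ_i$.

\medskip\noindent\textbf{A chunk that is rarely read.}
Call a chunk \emph{short} if it has fewer than $\frac12\log N$ bits. By $(*)$,
each $\sigma_i$ is short with probability at most $4/\sqrt N$. A probe meets
$O(1)$ chunks that are not short. The expected number of chunks of the window
met by a random test is thus $O(t)+4k/\sqrt N$, and the second term is $o(1)$.
If $C$ is large enough, there is an index $j<k$ such that a random test on a
random $\mathbf v$ meets $\sigma_j$ with probability at most $1/100$.

Put $R=48kr$. Call $\mathbf v$ \emph{good} if $\sum_i|\xi_i|\le R$ and at most
$L/25$ of its tests meet $\sigma_j$. Each condition fails with probability at
most $1/4$, so at least half of $\mathcal V$ is good. The \emph{signature} of
$\mathbf v$ is the tuple
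\[
(v_1,\dots,v_{j-1},\ |\sigma_j|,\ \sigma_{j+1},\dots,\sigma_k).
\]
Let $X$ be the number of ordered pairs $(\mathbf v,\mathbf v')$ of good
sequences, not necessarily distinct, that have the same signature. We bound $X$
from both sides.

\medskip\noindent\textbf{There are many pairs.}
The number of integer vectors $(\xi_j,\dots,\xi_k)$ with $\sum|\xi_i|\le R$ is
at most $2^R\bigl(\sum_{i\in\mathbb Z}2^{-|i|}\bigr)^k=2^R3^k$. Such a vector
fixes the lengths of $\sigma_j,\dots,\sigma_k$, and leaves at most
$2^R\prod_{i>j}Q_i$ possibilities for $\sigma_{j+1},\dots,\sigma_k$. So the good
sequences have at most $4^R3^k|\mathcal V|/Q_j$ signatures. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:many}
X\ge\frac{|\mathcal V|\,Q_j}{4\cdot4^R3^k}.
\end{equation}

\medskip\noindent\textbf{There are few pairs.}
Consider a pair counted by $X$, and let
$\Delta_i=\sum_{i'\le i}(|v_{i'}|-|v'_{i'}|)$. The window lies within one round.
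So if $v_i$ is in tree $a$ and $v'_i$ is in tree $a'$, then
$|v_i|-|v'_i|=s_a-s_{a'}$. In particular $|\Delta_{k-1}|\le2N^2k\le L/2$.

We claim that $\Delta_{k-1}=0$. The two outputs after step $k$ have the same
length and agree outside the bits occupied by $\sigma_j$. If $z$ and
$z+\Delta_{k-1}$ both lie in $[1,L]$, then position $p(v_k)+z-1$ holds $Z[z]$ in
the first input and $Z[z+\Delta_{k-1}]$ in the second. Whenever these symbols
differ, test $z$ of $\mathbf v$ must meet $\sigma_j$. If $\Delta_{k-1}\ne0$,
then by~\eqref{eq:Z} this happens for more than $L/8$ tests, and $\mathbf v$ is
not good. This proves the claim.

Classify the pairs by the least $i\in[j,k-1]$ with $\Delta_i=0$. The two
sequences have the same chunks after step $j$. So, by repeated use of $(*)$, for
every $i'\ge j$ the phrases $v_1,\dots,v_{i'}$ and $v'_j$ determine
$v'_1,\dots,v'_{i'}$. In particular, $\mathbf v$ and $v'_j$ determine the pair.
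\begin{itemize}
\item If $i=j$, then $v'_j$ is in the same tree as $v_j$. There are at most
$|\mathcal V|\cdot2Q_j/N$ such pairs.
\item If $i>j$, first choose $v_1,\dots,v_{i-1}$ and $v'_j$. They determine
$\Delta_{i-1}\ne0$. The equation $s_a-s_{a'}=-\Delta_{i-1}$ then determines the
tree $a$ of $v_i$, which leaves at most $2Q_i/N$ options for $v_i$. Finally
choose $v_{i+1},\dots,v_k$. Again there are at most $|\mathcal V|\cdot2Q_j/N$
pairs.
\end{itemize}
Hence $X\le2k|\mathcal V|Q_j/N$. Comparing this with~\eqref{eq:many} gives
$N\le8k\,4^R3^k$. Therefore $\log n=O(kr)=O(t(1+\eps\log n))$, as required.
\end{proof}

De and Kempa~\cite{DK} proved that a cell-probe structure with $O(m\log^cn)$
words of $O(\log n)$ bits, for constant $c$, needs $\Omega(\log\log n)$ probes
per access in the worst case. We recall why this holds for binary inputs. A
binary string with $O(\sqrt n)$ runs has $O(\sqrt n)$ phrases: at most one
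crosses each boundary between runs, and the others are distinct unary strings,
apart from a possible final repeat. Access to such strings solves colored
predecessor search on $\sqrt n$ keys from $\{1,\dots,n\}$. In space
$\sqrt n\log^{O(1)}n$ this problem needs $\Omega(\log\log n)$ probes~\cite{PT}.
Together with Theorems~\ref{thm:word}--\ref{thm:lb}, this gives the following.

\begin{cor}
Among deterministic online schemes for $\{0,1\}^n$, the optimal worst-case
access time is
\begin{enumerate}
\item $\Theta(\log\log n)$ for schemes that are $\alpha$-competitive with word
LZ78, for every fixed $\alpha\ge1$;
\item $\Theta(\log\log n+1/\eps)$ for schemes that are $(1+\eps)$-competitive
with packed LZ78, for every fixed $0<\delta<1$ and
$(\log n)^{\delta-1}\le\eps\le1$.
\end{enumerate}
\end{cor}

\appendix
\section{Running Time of the Compression Algorithms}\label{app:time}
The compression algorithm keeps the LZ78 trie in its private memory, with the
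address of each codeword. For each phrase $\pi$ and each power of two $b\le n$,
it also keeps an entry $F_b(\pi)$. This is the earliest phrase of length
$b\lceil|\pi|/b\rceil$ that has $\pi$ as a prefix, if one has appeared. The
entries take $O(mw)$ words in total.

While reading a phrase $v$, the algorithm lists the trie nodes of its prefixes
in an array. For each power of two $b$ dividing $|v|$, it visits the $b$ longest
prefixes $\pi$ of $v$ and sets each empty entry $F_b(\pi)$ to $v$. Including the
initialization of the new node, this takes time $O(|v|+w)$.

If $b$ divides $|v|$ and $c\le b$, then $\first_c(v)=F_b(v[1..|v|-c+1])$. Every
value of $\first$ used by either scheme has this form, for the current phrase or
one of its prefixes, and so costs constant time. The rank and the link of $v$,
or its jump table and ladder, need $O(|v|+w)$ such values. Summed over all
phrases, this is $O(n+mw)=O(n)$.

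Each of the $O(m/w^2+1)$ pages contributes a key to at most $w$ predecessor
structures. Building all of them takes time $O(m+w^2)$. Writing the $O(n)$
output bits takes time $O(n)$.

\end{document}
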